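# Adapting to Unknown Curvature and Drift on Every Interval with One Gradient per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a changing environment, both the best action and the curvature of the losses may vary over time. We study online convex optimization in which the loss of round $t$ is $\lambda_t$-strongly convex and the comparator moves by at most $\delta_t$. Neither sequence is revealed, and any $\lambda_t$ may be zero. Our benchmark is the standard regret bound of online gradient descent under the best step-size schedule in hindsight. For an oblivious adversary, bounded gradients and a bounded Euclidean domain, we give one algorithm whose expected regret matches this benchmark on every interval and against every comparator sequence. The bound loses a dimension-free factor that is a large fixed power of $\log T$. The algorithm queries one gradient per iteration, at a random point that need not be its action. We also show that the benchmark is the minimax regret, up to a $\log^2 T$ factor, for each pair of curvature and drift sequences with $\lambda_t\le G/(2D)$, where $G$ bounds the gradients and $D$ the diameter.

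## 1 Introduction

In round $t$ of online convex optimization, a learner picks $\mathbf x_t$ from a closed convex set $\mathcal D\subseteq\mathbb R^d$ and pays $f_t(\mathbf x_t)$ for a convex function $f_t$. For an interval $I=[q,s]\subseteq[T]$ and comparators $\mathbf u_q,\dots,\mathbf u_s\in\mathcal D$, let

$$\mathrm R_I(\mathbf u)=\sum_{t\in I}\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big).$$

Fixed comparators on all intervals give *adaptive* regret [Hazan and Seshadhri, 2007; Daniely *et al.*, 2015]. Moving comparators on $[T]$ give *dynamic* regret [Zinkevich, 2003].

Wang *et al.* [2018] obtained low adaptive regret with one gradient per round, by running all experts on a surrogate loss. The surrogate contains the curvature parameter, which must be known and common to all rounds. Universal algorithms search over this parameter, but their fast rates still require almost every round to be curved. If half of the rounds are flat, their guarantees fall back to the rate for general convex losses.

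This suggests two questions. What regret is achievable when curvature and drift both follow arbitrary sequences? And can a learner that sees one gradient per round achieve it without knowing either sequence?

**Contribution.** We answer both questions up to polylogarithmic factors, for oblivious adversaries with gradients bounded by $G$ on a domain of diameter at most $D$. Let $\mathcal K_I(\lambda,\delta)$ be the regret bound of Online Gradient Descent (OGD) on $I$, optimized over step-size schedules with both sequences known (Definition 1).

- One algorithm, given only $G$, $D$ and $T$, satisfies $\mathbb E\,\mathrm R_I(\mathbf u)\le \mathrm{polylog}(T)\cdot\mathcal K_I(\lambda,\delta)$ for all $I$ and $\mathbf u$ (Theorem 1).
- For every pair of sequences with $\lambda_t\le G/(2D)$, every algorithm suffers $\Omega(\mathcal K_I(\lambda,\delta)/\log^2(2|I|))$ on some one-dimensional instance. This holds even if it knows both sequences and observes the losses in full (Theorem 2).
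- The usual convex and strongly convex rates for adaptive and dynamic regret follow, up to logarithmic factors, and so do new ones. For example, suppose that one unidentified round among any $k$ consecutive rounds has constant curvature. Then the dynamic regret against path length $P$ is $\widetilde O(T^{1/3}P^{2/3}+\sqrt k\,(1+P))$.

There are two qualifications. We count gradient evaluations and let the algorithm choose where to evaluate, whereas Wang *et al.* [2018] always evaluate at $\mathbf x_t$. Also, the power of $\log T$ in Theorem 1 is very large and has not been optimized. The result identifies the achievable rates, and is not proposed as a practical method.

## 2 Related Work

When each $\lambda_t$ is revealed after round $t$, the adaptive OGD of Bartlett *et al.* [2007] attains static regret between $\log T$ and $\sqrt T$, depending on the cumulative curvature. Charikar *et al.* [2026] prove matching lower bounds on static regret for prescribed curvature sequences. Theorem 2 extends this type of bound to prescribed drift, at the price of logarithmic factors.

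Universal algorithms [van Erven and Koolen, 2016; Wang *et al.*, 2019] adapt to an unknown curvature shared by all rounds, and Zhang *et al.* [2021] do so on every interval. Kamijima and Ito [2024] show that $k$ flat rounds add $O(\sqrt{k\log T})$ to the static regret of such algorithms. Asgari [2026] gives a gradient-only bound for unknown per-round curvature, again with a penalty for weakly curved rounds.

For general convex losses, the adaptive regret on intervals of length $\tau$ is $O(\sqrt{\tau\log T})$ [Jun *et al.*, 2017], and the optimal dynamic regret is $O(\sqrt{T(1+P)})$ [Zhang *et al.*, 2018]. Cutkosky [2020] obtains dynamic regret on every interval. For uniformly curved losses, the dynamic regret is $\widetilde O(1+T^{1/3}P^{2/3})$ [Baby and Wang, 2021; 2022]. Recent reductions extend this rate to general domains and, for strongly convex losses, remove the dependence on the dimension [Wang *et al.*, 2026a; 2026b]. In their own settings, these results have much better logarithmic factors than Theorem 1. We are not aware of an earlier algorithm that attains $\mathcal K_I$ for arbitrary curvature and unknown drift, even with full information.

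The recursion in Definition 1 is the variance recursion of a Kalman filter [Kalman, 1960]. Moroshko *et al.* [2015] used a similar recursion for non-stationary online regression. We also borrow dyadic lifetimes from Hazan and Seshadhri [2007] and the truncated simplex from Herbster and Warmuth [2001].

## 3 Algorithms

This section gives the benchmark, the algorithm and its guarantees. All proofs are in the supplementary material that follows the references. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal D}$ for the projection onto $\mathcal D$, and $\Lambda_{q:t}=\sum_{\tau=q}^t\lambda_\tau$. Gradients may be subgradients.

**Assumption 1.** *The losses are fixed in advance, and $\|\nabla f_t(\mathbf x)\|\le G$ for all $t$ and $\mathbf x\in\mathcal D$.*

**Assumption 2.** *The diameter of $\mathcal D$ is at most $D$.*

**Assumption 3.** *There are unknown numbers $\lambda_t\in[0,2G/D]$ such that, for all $\mathbf x,\mathbf y\in\mathcal D$,*
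$$f_t(\mathbf y)\ge f_t(\mathbf x)+\nabla f_t(\mathbf x)^\top(\mathbf y-\mathbf x)+\tfrac{\lambda_t}2\|\mathbf y-\mathbf x\|^2 .$$

The upper limit on $\lambda_t$ is automatic when $D$ is the exact diameter. Given numbers $\delta_t\in[0,D]$, we say that $\mathbf u$ has *drift* $\delta$ on $I=[q,s]$ if $\|\mathbf u_t-\mathbf u_{t-1}\|\le\delta_t$ for $q<t\le s$. We always set $\delta_q=D$.

**Definition 1.** *A schedule on $I$ consists of numbers $\epsilon_t,\mu_t\ge0$ with $\epsilon_q>0$. Its step sizes are given by $\eta_{q-1}=0$ and*
$$\frac1{\eta_t}=\frac1{\eta_{t-1}+\epsilon_t}+\lambda_t+\mu_t .\tag{1}$$
*With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define*
$$\mathcal K_I(\lambda,\delta)=\inf_{\epsilon,\mu}\ \sum_{t\in I}\Big(G^2\eta_t+\frac{\delta_t^2}{\epsilon_t}+D^2\mu_t\Big).\tag{2}$$

Raising the step size by $\epsilon_t$ makes drift cheaper. Lowering it by more than the curvature permits costs $D^2\mu_t$. Every positive sequence with $\eta_t\lambda_t<1$ arises from some schedule.

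**Lemma 1.** *Under Assumptions 1–3, run OGD on $I$ with step sizes (1). Its regret against any $\mathbf u$ of drift $\delta$ is at most half the sum in (2).*

We describe the algorithm after rescaling to $G=D=1$. We assume $T\ge2^{12}$, and otherwise run it with that horizon. For a large absolute constant $C_0$, let
$$L=\lceil\log_2T\rceil+3,\quad R=2L^2,\quad H=C_0L,\quad N=C_0^2L^5,\quad \beta=N^{-4},\quad K=N^{15},\quad F=N^{30}.$$
In particular, $e^H\ge N^{32}T^2$.

### 3.1 The Experts and the Gradient Query

Expert $i$ has a position $\mathbf z_i\in\mathcal D$, a *level* $m_i\in\{0,\dots,L-1\}$ and a *rank* $r_i\in\{0,\dots,R\}$. It runs OGD with step size $1/W_i$, where $W_i=2^{m_i}$. There are two kinds of experts.

- Each level has one permanent *anchor*, of rank $R$.
- In every round $t$, each anchor spawns a *copy* at its current position, for every level and every rank below $R$. The lifetime of the copy, in rounds, is the largest power of two dividing $t$.

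At most $3L^5\le N/2$ experts exist at any moment.

The single query is made as follows. Suppose there are $n$ experts. Compute a minimum spanning tree of their positions, rooted at a fixed anchor, and toss a fair coin.

- On heads, draw an expert $j$ uniformly and set $\hat{\mathbf g}_j=2n\nabla f_t(\mathbf z_j)$.
- On tails, draw a tree edge uniformly, from a parent $j$ to a child $k$, and a uniform point $\mathbf y$ on it. Set $\hat f_i=2(n-1)\nabla f_t(\mathbf y)^\top(\mathbf z_k-\mathbf z_j)$ for all $i$ in the subtree of $k$.

All other $\hat{\mathbf g}_i$ and $\hat f_i$ are zero. Then $\mathbb E\hat{\mathbf g}_i=\nabla f_t(\mathbf z_i)$ and $\mathbb E\hat f_i=f_t(\mathbf z_i)-f_t(\mathbf z_{\rm root})$. No edge on the tree path between $i$ and $j$ is longer than $\|\mathbf z_i-\mathbf z_j\|$, so
$$\|\hat{\mathbf g}_i\|\le N,\qquad|\hat f_i-\hat f_j|\le N\|\mathbf z_i-\mathbf z_j\|.\tag{3}$$

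### 3.2 The Meta Algorithm

The meta algorithm keeps a *budget* $B_i$, which bounds its future regret to expert $i$ apart from a cost of $\widetilde O(1/W_i)$ per round. Budgets are built from squared distances between experts. This allows curvature to shrink them even though it is never observed.

Let $A_m=\{i:m_i\ge m\}$ and $H_i=1+(H+2)r_i$. Each level $m$ has auxiliary variables: a center $\mathbf v_m\in\mathbb R^d$, a radius $\rho_m\in\mathbb R$, and slacks $y_{i,m}\ge-F$ for $i\in A_m$. Collect them in $\xi$, and define
$$d_{i,m}=2^m\|\mathbf z_i-\mathbf v_m\|^2+F,\qquad E_{i,m}=d_{i,m}+\rho_m^2,$$
$$\phi_{i,m}=\underbrace{H_iE_{i,m}+\big(\sqrt{d_{i,m}}-\rho_m\big)_+^2+y_{i,m}}_{\text{private part}}+\underbrace{\sum_{j\in A_m}E_{j,m}\,e^{-y_{j,m}/E_{j,m}}}_{\text{shared part}},\qquad \Phi_i(\xi)=\beta\sum_{m\le m_i}\phi_{i,m}.$$
Each $\Phi_i$ is convex in $\xi$ and nondecreasing in every $d_{j,m}$. For a positive probability vector $\kappa$, let $Q(\kappa)=\min_\xi\sum_i\kappa_i\Phi_i(\xi)$. The minimizer $\xi(\kappa)$ is unique.

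**Rebalance.** Choose $\kappa$ to maximize $Q(\kappa)-\sum_i\kappa_iB_i$ over probability vectors with all $\kappa_i\ge e^{-H}$. Then set $\xi\leftarrow\xi(\kappa)$ and $B_i\leftarrow\Phi_i(\xi)$ for all $i$.

After a rebalance, define for $i\in A_m$
$$\theta_{i,m}=\frac{\kappa_i}{\kappa(A_m)},\qquad h_{i,m}=H_i+\Big(1-\frac{\rho_m}{\sqrt{d_{i,m}}}\Big)_++1+\ln\frac1{\theta_{i,m}},$$
$$\omega_{i,m}=\frac{\kappa_ih_{i,m}}{\sum_{j\in A_m}\kappa_jh_{j,m}},\qquad c_{i,m}=2\beta h_{i,m}\frac{2^m}{W_i}.$$
The action is formed with the weights
$$p_i=\kappa_i+\sum_{m\le m_i}\Big(\kappa_ic_{i,m}-\omega_{i,m}\sum_{j\in A_m}\kappa_jc_{j,m}\Big),\tag{4}$$
which form a probability vector. Budgets are reduced by the estimated convexity gaps
$$\hat\gamma_{i,m}=\sum_{j\in A_m}\omega_{j,m}\hat f_j-\hat f_i-\hat{\mathbf g}_i^\top(\mathbf v_m-\mathbf z_i).\tag{5}$$

**Algorithm 1**

Place all anchors at one point of $\mathcal D$ with $B_i=0$, and rebalance. Then, for $t=1,\dots,T$:

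1. Create the copies of round $t$. Extend $\xi$ by $y_{n,m}=HE_{n,m}$ for all new copies $n$ and all $m\le m_n$. Set $B_n=\Phi_n(\xi)$.
2. Remove the expired copies and rebalance.
3. Play $\mathbf x_t=\sum_ip_i\mathbf z_i$.
4. Query one gradient and form $\hat{\mathbf g}_i$, $\hat f_i$ and $\hat\gamma_{i,m}$.
5. For all $i$, set $B_i\leftarrow B_i+\hat f_i+2K/W_i-\sum_{m\le m_i}c_{i,m}\hat\gamma_{i,m}$ and $\mathbf z_i\leftarrow\Pi_{\mathcal D}(\mathbf z_i-\hat{\mathbf g}_i/W_i)$.
6. Rebalance.

A round uses one gradient, at most one projection, $O(d\,\mathrm{polylog}\,T)$ arithmetic operations and two rebalances. The centers lie in the convex hull of the experts, so a rebalance is a convex program in $\mathrm{polylog}\,T$ variables. We assume that it is solved exactly.

### 3.3 Theoretical Guarantees

The following statements are for general $G$ and $D$.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1–3, Algorithm 1 satisfies*
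$$\mathbb E\,\mathrm R_I(\mathbf u)\le C\log^C(2T)\cdot\mathcal K_I(\lambda,\delta)$$
*for every interval $I\subseteq[T]$ and every $\mathbf u$ of drift $\delta$ on $I$. The interval and the comparators may depend on the losses, but not on the algorithm's random choices.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal D=[0,D]$. Fix an interval $I$ and sequences $\lambda_t\in[0,G/(2D)]$ and $\delta_t\in[0,D]$. Consider any randomized algorithm, which may know $I$, $\lambda$ and $\delta$ and observe each loss in full. Then there are losses satisfying Assumptions 1 and 3 with this $\lambda$, and comparators of drift $\delta$, such that*
$$\mathbb E\,\mathrm R_I(\mathbf u)\ge c\,\mathcal K_I(\lambda,\delta)/\log^2(2|I|).$$

Particular schedules give explicit rates. Below, $\widetilde O$ hides only powers of $\log T$.

**Corollary 1.** *Under Assumptions 1–3, Algorithm 1 satisfies all of the following on every $I=[q,s]$, where $P=\sum_{t=q+1}^s\|\mathbf u_t-\mathbf u_{t-1}\|$.*

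*(a) For a fixed comparator,*
$$\mathbb E\,\mathrm R_I=\widetilde O\Big(\inf_{\mu>0}\Big\{D^2\mu+\sum_{t\in I}\frac{G^2}{\mu+\Lambda_{q:t}}\Big\}\Big).$$

*(b) For any comparators, $\mathbb E\,\mathrm R_I=\widetilde O\big(G\sqrt{|I|(D^2+DP)}\big)$.*

*(c) If every $k$ consecutive rounds of $I$ have total curvature at least $\bar\lambda k>0$, then*
$$\mathbb E\,\mathrm R_I=\widetilde O\Big(\big(G^4|I|P^2/\bar\lambda\big)^{1/3}+G\sqrt k\,(D+P)+G^2/\bar\lambda\Big).$$

Part (a) gives the guarantee of Bartlett *et al.* [2007], up to logarithmic factors, on every interval and without observing any $\lambda_t$.

## 4 Conclusion

For each pair of curvature and drift sequences in the range of Theorem 2, gradient descent with the best schedule is minimax optimal up to logarithmic factors. One algorithm matches that guarantee in expectation on every interval, up to a polylogarithmic factor, using one gradient per iteration. It remains open to obtain a small power of $\log T$, and to achieve the same result when the gradient must be taken at the action played.

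## References

[Asgari, 2026] K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.

[Baby and Wang, 2021] D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*.

[Baby and Wang, 2022] D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *AISTATS*.

[Bartlett *et al.*, 2007] P. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. *NIPS*.

[Charikar *et al.*, 2026] M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948.

[Cutkosky, 2020] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.

[Daniely *et al.*, 2015] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*.

[Hazan and Seshadhri, 2007] E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. *ECCC*.

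[Herbster and Warmuth, 2001] M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 1:281–309.

[Jun *et al.*, 2017] K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*.

[Kalman, 1960] R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82:35–45.

[Kamijima and Ito, 2024] T. Kamijima and S. Ito. Contaminated online convex optimization. arXiv:2404.18093.

[Moroshko *et al.*, 2015] E. Moroshko, N. Vaits, and K. Crammer. Second-order non-stationary online learning for regression. *JMLR*, 16.

[van Erven and Koolen, 2016] T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NIPS*.

[Wang *et al.*, 2018] G. Wang, D. Zhao, and L. Zhang. Minimizing adaptive regret with one gradient per iteration. *IJCAI*.

[Wang *et al.*, 2019] G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. *UAI*.

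[Wang *et al.*, 2026a] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968.

[Wang *et al.*, 2026b] Y.-H. Wang, P. Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423.

[Zhang *et al.*, 2018] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*.

[Zhang *et al.*, 2021] L. Zhang, G. Wang, W.-W. Tu, W. Jiang, and Z.-H. Zhou. Dual adaptivity: A universal algorithm for minimizing the adaptive regret of convex functions. *NeurIPS*.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Supplementary Material

We write $\lesssim$ for an inequality up to an absolute constant independent of $C_0$. For a schedule, let $\pi_t=\eta_{t-1}+\epsilon_t$. In Sections B–D, $G=D=1$.

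## A Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** One step of OGD satisfies
$$2\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big)\le(1/\pi_t+\mu_t)\|\mathbf x_t-\mathbf u_t\|^2-\|\mathbf x_{t+1}-\mathbf u_t\|^2/\eta_t+G^2\eta_t .$$
For $t>q$, Cauchy–Schwarz gives $\|\mathbf x_t-\mathbf u_t\|^2/\pi_t\le\|\mathbf x_t-\mathbf u_{t-1}\|^2/\eta_{t-1}+\delta_t^2/\epsilon_t$. For $t=q$, the same quantity is at most $D^2/\epsilon_q$. Summing over $t$ proves the claim. ∎

**Proof of Corollary 1.** By Theorem 1, it suffices to bound $\mathcal K_I$ with $\delta_t=\|\mathbf u_t-\mathbf u_{t-1}\|$ for $t>q$. Note that $\eta_t$ is a nondecreasing, 1-Lipschitz function of $\pi_t$, and is nonincreasing in $\lambda_t$.

(a) Take $\epsilon_q=1/\mu$ and all other parameters zero.

(b) Take $\epsilon_q=\eta$ and $\mu_q=0$. For $t>q$, take $\epsilon_t=\eta\delta_t/D$ and $\mu_t=\delta_t/(D\eta)$. By induction $\eta_t\le\eta$, so $\mathcal K_I\le G^2\eta|I|+(D^2+2DP)/\eta$. Optimize over $\eta$.

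(c) Let $n$ be a multiple of $k$. Take $\mu_t=0$, $\epsilon_q=D/(G\sqrt k)$, and $\epsilon_t=\delta_t/(G\sqrt n)$ for $t>q$.

Fix $t$ and delete the $\epsilon_\tau$ with $\max(q,t-n)<\tau\le t$. This lowers $\eta_t$ by at most their sum. The remaining step size is at most $1/(\bar\lambda n)$ if $t\ge q+n$, and at most $\min(\epsilon_q,1/\Lambda_{q:t})$ otherwise. Hence
$$\mathcal K_I\lesssim GD\sqrt k+GP\sqrt n+\frac{G^2|I|}{\bar\lambda n}+\frac{G^2\log(2|I|)}{\bar\lambda}.$$
Choose $n$ of order $\max\{k,(G|I|/(\bar\lambda P))^{2/3}\}$, or $n\ge|I|$ if $P=0$. ∎

## B Analysis of the Meta Algorithm

### B.1 The state after a rebalance

Write $\langle Y\rangle_m=\sum_{j\in A_m}\theta_{j,m}Y_j$, omitting the indices of $Y$ inside the brackets.

Minimizing $\sum_i\kappa_i\Phi_i$ over the slacks gives
$$y_{i,m}=E_{i,m}\ln(1/\theta_{i,m})\in[0,HE_{i,m}].$$
What remains at level $m$ is proportional to $\langle(H_j+1+\ln(1/\theta))E+(\sqrt d-\rho_m)_+^2\rangle_m$. This is strongly convex in $(\mathbf v_m,\rho_m)$, which proves that $\xi(\kappa)$ is unique. Its stationarity conditions are
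$$\mathbf v_m=\sum_{j\in A_m}\omega_{j,m}\mathbf z_j,\qquad \rho_m\,\langle H_j+1+\ln(1/\theta)\rangle_m=\langle(\sqrt d-\rho_m)_+\rangle_m .$$
Consequently $\mathbf v_m\in\mathcal D$, $\rho_m\ge0$, $1\le h_{i,m}\le N$, and
$$\theta_{i,m}/N\le\omega_{i,m}\le N\theta_{i,m},\qquad \langle\sqrt d\rangle_m/(2N)\le\rho_m\le\langle\sqrt d\rangle_m.\tag{6}$$

The weights (4) sum to one. They are nonnegative because $\omega_{i,m}\sum_j\kappa_jc_{j,m}\le2\beta N\kappa_i$ for each of the at most $L$ levels.

Let $\sigma_m=\langle\|\mathbf z-\mathbf v_m\|\rangle_m$ and $\ell_{i,m}=\|\mathbf z_i-\mathbf v_m\|+\sigma_m$. For any point $\mathbf p$, (6) gives $\|\mathbf v_m-\mathbf p\|\le N\langle\|\mathbf z-\mathbf p\|\rangle_m$. It also gives $2^{m/2}\sigma_m\le2N\rho_m$. Therefore
$$\sigma_m\le2N\langle\|\mathbf z-\mathbf p\|\rangle_m,\qquad \langle\|\mathbf z-\mathbf z_i\|\rangle_m\le\ell_{i,m},\qquad \ell_{i,m}^2\le8N^2E_{i,m}/2^m.\tag{7}$$

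Finally, let $S_{i,m}=\|\mathbf z_i-\mathbf v_m\|^2+\sum_j\omega_{j,m}\|\mathbf z_j-\mathbf v_m\|^2$. Since $\rho_m^2\le\langle d\rangle_m$,
$$0\le\phi_{i,m}\le N\big(d_{i,m}+3\langle d\rangle_m\big)\le3N^22^mS_{i,m}+4NF,\qquad 0\le\Phi_i\le FW_i/4.\tag{8}$$

Since $W_i\le8T$, all budgets in Algorithm 1 have absolute value at most $3FT$. The extension of $\xi$ in step 1 adds at most $1/T$ to the shared terms of any $\Phi_i$, because every added term carries a factor $e^{-H}$.

**Lemma 2.** *Suppose that, just before a rebalance, some $\xi'$ satisfies $\Phi_i(\xi')\le B_i+\Gamma$ for all $i$. Then each new budget is at most $B_i+\Gamma+1/T$.*

**Proof.** By Danskin's theorem, $\partial_iQ(\kappa)=\Phi_i(\xi(\kappa))$. At the maximizer, the difference $\Phi_i(\xi(\kappa))-B_i$ therefore takes its largest value $\Gamma'$ at every $i$ with $\kappa_i>e^{-H}$. The $\kappa$-average of these differences is $Q(\kappa)-\sum_i\kappa_iB_i\le\Gamma$. Each has absolute value at most $5FT$. Hence $\Gamma'\le\Gamma+10FTNe^{-H}\le\Gamma+1/T$. ∎

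Removing experts only deletes nonnegative terms from the potentials. Step 2 therefore raises each surviving budget by at most $2/T$.

### B.2 One round

**Lemma 3.** *Let $B_i$ and $B_i^+$ be the budgets after steps 2 and 6. For every outcome of the query,*
$$B_i^+\le B_i+\hat f_i-\sum_jp_j\hat f_j+\frac{2K}{W_i}-\sum_{m\le m_i}c_{i,m}\hat\gamma_{i,m}+\frac1T .$$

**Proof.** We apply Lemma 2 with $\Gamma=-\sum_jp_j\hat f_j$. The point $\xi'$ keeps all centers and radii, and replaces $y_{i,m}$ by $y_{i,m}+Z_{i,m}/\beta$. The perturbation $Z$ will make the first-order discrepancy between potential and budget the same for all experts.

Let $\nu=\sum_i\kappa_i/W_i$. Choose a level $m_*$ whose experts have total weight at least $1/N$. Then $2^{-m_*}\le N\nu$, and $\kappa(A_m)\ge1/N$ for $m\le m_*$. It follows that
$$\langle1/W\rangle_m\le N\nu\quad\text{for all }m.\tag{9}$$
Let $\chi_{i,m}=1$ for $m\ge m_*$, and $\chi_{i,m}=2^m/W_i$ for $m<m_*$. Our perturbation will satisfy
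$$|Z_{i,m}|\le\chi_{i,m}\big(9N^3\ell_{i,m}+K2^{-m}\big).\tag{10}$$

*Expansion.* Projection moves an expert no farther from any $\mathbf v_m\in\mathcal D$. By monotonicity, we may therefore evaluate the potentials at the unprojected positions. Then $d_{i,m}$ changes by $\Delta_{i,m}$, which is the sum of
$$\Delta^0_{i,m}=2(2^m/W_i)\,\hat{\mathbf g}_i^\top(\mathbf v_m-\mathbf z_i)$$
and a term in $[0,N^2/W_i]$. We have $\Delta_{i,m}^2/E_{i,m}\lesssim N^2/W_i$. By (10), also $|Z_{i,m}|/\beta+N|\Delta_{i,m}|\le F/2$.

We use two Taylor bounds.

- The second derivative of $(\sqrt d-\rho)_+^2$ in $d$ is at most $1/(d+\rho^2)$.
- The second derivative of $Ee^{-y/E}$ in a direction $(\Delta,y')$ is $e^{-y/E}(y'-\Delta y/E)^2/E$. Along our step, $y/E$ changes by at most one and $E$ by at most a factor of two. So this derivative is $\lesssim\theta(y'^2+N^2\Delta^2)/E$.

Split $h_{i,m}=h'_{i,m}+h''_{i,m}$ with $h''_{i,m}=1+\ln(1/\theta_{i,m})$, and define
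$$X_{i,m}=\beta h'_{i,m}\Delta^0_{i,m}+c_{i,m}\hat\gamma_{i,m},\qquad X_i=-\hat f_i-\frac K{W_i}+\sum_{m\le m_i}\big(X_{i,m}+\beta\langle h''\Delta^0\rangle_m\big).$$
The remainders of the private parts of $\Phi_i$ total $O(1/W_i)$. They are covered by the other half of the term $2K/W_i$ in step 5. Writing $\widetilde B_i$ for the budget after step 5, we obtain
$$\Phi_i(\xi')-\widetilde B_i\le X_i+\sum_{m\le m_i}\big(Z_{i,m}-\langle Z\rangle_m\big)+\mathrm{Err},\qquad \mathrm{Err}\lesssim\sum_m\Big\langle\frac1W+\frac{Z^2}{\beta E}\Big\rangle_m.\tag{11}$$

By (7), (10) and $F=K^2$, we have $Z_{i,m}^2/E_{i,m}\lesssim N^8\chi_{i,m}^22^{-m}$. The factor $\chi_{i,m}^22^{-m}$ is at most $N\nu$ for $m\ge m_*$, and at most $1/W_i$ otherwise. With (9), this gives $\mathrm{Err}\lesssim N^{14}\nu$. Thus $\mathrm{Err}\le K\nu$ when $C_0$ is large.

*The average.* By (5),
$$\beta h_{i,m}\Delta^0_{i,m}+c_{i,m}\hat\gamma_{i,m}=c_{i,m}\Big(\sum_j\omega_{j,m}\hat f_j-\hat f_i\Big).$$
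By (4), it follows that $\sum_i\kappa_iX_i=-\sum_ip_i\hat f_i-K\nu$.

Call $X_i+\sum_{m\le m_i}(Z_{i,m}-\langle Z\rangle_m)$ the *residual* of expert $i$. Changing $Z$ at level $m$ affects only the residuals in $A_m$, and preserves their $\kappa$-mean. It remains to make all residuals equal while respecting (10). Their common value is then $\sum_i\kappa_iX_i$, so the right side of (11) is at most $\Gamma$.

*Construction of $Z$.* From (3) and (6), $|\hat\gamma_{i,m}|\le2N^2\ell_{i,m}$. Hence $|X_{i,m}|\le(2^m/W_i)\ell_{i,m}$. We proceed in four steps.

**Step 1.** Set $Z_{i,m}=-X_{i,m}$. The residuals become
$$Y_i=-\hat f_i-K/W_i+\sum_{m\le m_i}b_m,\qquad b_m=\langle X_{\cdot,m}+\beta h''\Delta^0\rangle_m,\qquad |b_m|\le3\sigma_m.$$

**Step 2.** For each $m>m_*$, let
$$\psi_m(\mathbf p)=\frac{b_m\,\|\mathbf p-\mathbf v_{m_*}\|}{\langle\|\mathbf z-\mathbf v_{m_*}\|\rangle_m},$$
with $\psi_m=0$ if $b_m=0$. By (7), $\psi_m$ is well defined and $6N$-Lipschitz. Also $\langle\psi_m(\mathbf z)\rangle_m=b_m$. Add $\psi_m(\mathbf z_i)-b_m$ to $Z_{i,m}$. This addition has size at most $6N\ell_{i,m}$, and it replaces $b_m$ by $\psi_m(\mathbf z_i)$ in the residual of $i$.

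**Step 3.** Let $Y'$ be the current residuals. For $i\in A_{m_*}$, add $\langle Y'\rangle_{m_*}-Y_i'$ to $Z_{i,m_*}$. Using (3) and $|\psi_m(\mathbf z_i)|\le6N\|\mathbf z_i-\mathbf v_{m_*}\|$, this addition has size at most $7N^2\ell_{i,m_*}+K2^{-m_*}$. All residuals in $A_{m_*}$ now equal $\langle Y\rangle_{m_*}$.

**Step 4.** Process $m=m_*-1,\dots,0$ in turn. The residuals in $A_{m+1}$ all equal $\langle Y\rangle_{m+1}$. For every $i$ with $m_i=m$, add $\langle Y\rangle_{m+1}-Y_i$ to $Z_{i,m}$. This equalizes the residuals in $A_m$.

By (7), $|b_{m'}|\le6N\langle\|\mathbf z-\mathbf z_i\|\rangle_{m'}$. So the addition has size at most
$$N\langle\|\mathbf z-\mathbf z_i\|\rangle_{m+1}+K2^{-m}+\sum_{m'>m}\frac{\kappa(A_{m'})}{\kappa(A_{m+1})}|b_{m'}|\le7N^2\langle\|\mathbf z-\mathbf z_i\|\rangle_{m+1}+K2^{-m}.$$
Since $\kappa(A_{m+1})\ge1/N$, this is at most $7N^3\ell_{i,m}+K2^{-m}$. For these experts $\chi_{i,m}=1$.

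At the end all residuals are equal and (10) holds. ∎

### B.3 Three inequalities

Fix $I=[q,s]$ and $\mathbf u$, and put $\mathbf u_{q-1}=\mathbf u_q$. Let
$$\mathcal R_t=\mathbb E\sum_{\tau=q}^{t-1}\big(f_\tau(\mathbf x_\tau)-f_\tau(\mathbf u_\tau)\big).$$
The set of experts present at any moment is deterministic. Using the state right after step 1 of round $t$, or the final state if $t=T+1$, define
$$a_i(t)=\tfrac{W_i}2\,\mathbb E\|\mathbf z_i-\mathbf u_{t-1}\|^2,\qquad V_i(t)=\mathcal R_t+a_i(t)+\mathbb EB_i .$$
The rest of the upper bound uses only the following properties of these deterministic numbers.

**Lemma 4.**

*(i) $\mathcal R_t+a_i(t)\le V_i(t)\le\mathcal R_t+FW_i$.*

*(ii) If expert $i$ is not removed in round $t$, then*
$$V_i(t+1)\le V_i(t)-\frac{\lambda_t}{FW_i}\big(V_i(t)-\mathcal R_t\big)+\delta_t\sqrt{2W_ia_i(t)}+\frac{W_i\delta_t^2}2+\frac F{W_i}.$$

*(iii) Let $n$ be created in round $t$. Let $i$ be present after step 1, with $m_i\ge m_n$ and $r_i>r_n$. Then*
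$$V_n(t)\le V_i(t)-\tfrac12a_i(t)+\tfrac32a_n(t)+1.$$

**Proof.** Part (i) follows from (8), whose derivation also covers new copies up to an additive $1/T$.

(ii) Condition on the state after step 2. Since $\mathbf v_m=\sum_j\omega_{j,m}\mathbf z_j$, strong convexity gives
$$\mathbb E\hat\gamma_{i,m}=\Big[\sum_j\omega_{j,m}f_t(\mathbf z_j)-f_t(\mathbf v_m)\Big]+\Big[f_t(\mathbf v_m)-f_t(\mathbf z_i)-\nabla f_t(\mathbf z_i)^\top(\mathbf v_m-\mathbf z_i)\Big]\ge\frac{\lambda_t}2S_{i,m}.$$
By (8) and $c_{i,m}\ge2\beta2^m/W_i$,
$$\sum_{m\le m_i}c_{i,m}\mathbb E\hat\gamma_{i,m}\ge\frac{\lambda_t}{3N^2W_i}\big(B_i-4\beta N^2F\big).$$

Let $a$ and $a^+$ be the values of $\frac{W_i}2\|\mathbf z_i-\mathbf u_t\|^2$ before and after step 5. The OGD inequality reads
$$\mathbb Ea^+\le(1-\lambda_t/W_i)\,a+f_t(\mathbf u_t)-f_t(\mathbf z_i)+N^2/(2W_i).$$
Add the expectation of Lemma 3, and use $f_t(\mathbf x_t)\le\sum_jp_jf_t(\mathbf z_j)$ and $\lambda_t\le2$. This yields
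$$f_t(\mathbf x_t)-f_t(\mathbf u_t)+\mathbb E[a^++B_i^+]\le\Big(1-\frac{\lambda_t}{FW_i}\Big)(a+B_i)+\frac F{2W_i}.$$
Now take full expectations. Step 2 adds at most $2/T$ to the budget, and the triangle inequality in $L^2$ gives $\mathbb Ea\le a_i(t)+\delta_t\sqrt{2W_ia_i(t)}+W_i\delta_t^2/2$.

(iii) At each level $m\le m_n$, the two experts have the same shared part. The private part of $n$ is at most $(H_n+H+1)E_{n,m}$, and that of $i$ is at least $H_iE_{i,m}$. Moreover,
$$E_{n,m}\le(1+1/N)E_{i,m}+(N+1)2^m\|\mathbf z_n-\mathbf z_i\|^2,\qquad (H_n+H+1)(1+1/N)\le H_i.$$
The terms of $\Phi_i$ at higher levels are nonnegative. Summing over $m$ gives
$$B_n\le B_i+\tfrac18W_n\|\mathbf z_n-\mathbf z_i\|^2+1.$$
The middle term has expectation at most $(a_n(t)+a_i(t))/2$, which proves (iii). ∎

## C Proof of Theorem 1

We prove two lemmas. The first follows a nondecreasing sequence of step sizes, starting from an anchor, and needs no curvature. The second uses curvature to find a good time to start.

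### C.1 Starting from an anchor

**Lemma 5.** *Let $l$ be an anchor and $[b,e]\subseteq I$. Let $w_b\ge\dots\ge w_e\ge1$ be powers of two with $w_b\le W_l/(12R)$. Then*
$$\mathcal R_{e+1}\le V_l(b)-\frac{a_l(b)}8+2R+F\sum_{t=b}^e\frac1{w_t}+32R^2\Big(\sum_{t=b}^e\delta_t\sqrt{w_t}\Big)^2 .$$

**Proof.** We track a current copy $i$ of $l$ with $W_i=w_t$, together with
$$\alpha=6r_iW_i/W_l\le\tfrac12,\qquad U=(1-\alpha)V_i+\alpha V_l,\qquad\bar a=(1-\alpha)a_i+\alpha a_l .$$
By Lemma 4(i), $\mathcal R_t\le U$ at time $t$. Initially, take $i=l$ and $\alpha=6Rw_b/W_l$, so that $U=V_l(b)$. We also keep a threshold, initially $X=\max(1,a_l(b))$.

A *restart* at time $t$ replaces $i$ by the copy $n$ of $l$ that is created in round $t$ with $W_n=w_t$ and $r_n=r_i-1$. We restart at $t=b$. At a later time $t$, we restart once if any of the following holds:

- the current copy expires;
- $w_t<w_{t-1}$;
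- $\bar a>2X$, in which case we first set $X\leftarrow\bar a$.

*The ranks suffice.* The first restart and the changes of $w_t$ account for at most $L$ restarts. Since $\bar a\le2^L$, the threshold accounts for at most $L$ more. A restart caused by expiry at least doubles the lifetime, so at most $L-1$ of those occur consecutively. In total there are at most $2L^2=R$ restarts.

*Effect of a restart.* The weight $\alpha$ drops by some $\alpha_0\ge\max(6w_t/W_l,\ \alpha/R)$. Since $n$ starts at $\mathbf z_l$, we have $a_n=(w_t/W_l)a_l\le\alpha_0a_l/6$. In particular, $\bar a$ does not increase.

Apply Lemma 4(iii) to $i$ with weight $1-\alpha$, and to $l$ with weight $\alpha_0$. The change in $U$ is at most
$$-\tfrac12(1-\alpha)a_i-\tfrac14\alpha_0a_l+1\le-\frac{\bar a}{4R}+1 .$$
At the first restart $i=l$, and the left side is at most
$$-\frac{a_l(b)}4+1\le-\frac{a_l(b)}8-\frac{X-1}{4R}+1.$$
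From now on let $X$ denote the final threshold. All restarts together change $U$ by at most $-a_l(b)/8-X/(4R)+2R$.

*Effect of a round.* After any restart at time $t$, we have $\bar a\le2X$ and $(1-\alpha)w_t+\alpha W_l\le7Rw_t$. Apply Lemma 4(ii) to $i$ and $l$, drop the curvature terms, and use Cauchy–Schwarz. In round $t$, $U$ grows by at most
$$\delta_t\sqrt{28Rw_tX}+4Rw_t\delta_t^2+F/w_t.$$
Let $\Sigma=\sum_t\delta_t\sqrt{w_t}$. Then $\sum_tw_t\delta_t^2\le\Sigma^2$, and $\Sigma\sqrt{28RX}-X/(4R)\le28R^2\Sigma^2$. Adding up all the changes proves the lemma. ∎

### C.2 Finding a starting time

For an interval $S$, let $P(S)=\sum_{t\in S}\delta_t$.

**Lemma 6.** *Let $l$ be an anchor, and let $S=[b,e]\subseteq I$ satisfy $\Lambda_{b:e}\ge HFW_l$. Suppose $\mathcal R_t\le A$ for all $t\in S$. Then some $t\in[b,e+1]$ satisfies*
$$V_l(t)-a_l(t)/8\le A+15\big(1+F|S|/W_l+W_lP(S)^2\big).$$

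**Proof.** Let $x_t=V_l(t)-A$ and $P=P(S)$. We may assume $a_l(t)<8x_t$ for all $t\in S$, since otherwise we are done. Then
$$\delta_t\sqrt{2W_la_l(t)}\le4\delta_t\sqrt{W_lx_t}\le(\delta_t/P)x_t+4W_lP\delta_t.$$
Also $V_l(t)-\mathcal R_t\ge x_t>0$. Lemma 4(ii) therefore gives
$$x_{t+1}\le\exp\Big(\frac{\delta_t}P-\frac{\lambda_t}{FW_l}\Big)x_t+5W_lP\delta_t+\frac F{W_l}.$$
By Lemma 4(i), $x_b\le FW_l\le e^H$. Unrolling the recursion gives $x_{e+1}\le3(1+5W_lP^2+F|S|/W_l)$. ∎

### C.3 Following an arbitrary schedule

Fix a schedule, and let $\mathcal C(S)=\sum_{t\in S}(\eta_t+\delta_t^2/\epsilon_t+\mu_t)$. We must show that $\mathcal R_{s+1}\le\mathrm{polylog}(T)\,\mathcal C(I)$.

*Normalization.* Going forward in time, whenever $\eta_t>1$ increase $\mu_t$ until $\eta_t=1$. Each increase is at most one, and occurs only in a round whose original step size exceeds one. So $\mathcal C(I)$ at most doubles.

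If now $\mathcal C(I)\ge T$, the claim is trivial. Otherwise $1/\eta_t\le1/\epsilon_q+\sum_\tau(\lambda_\tau+\mu_\tau)\le3T$. Thus we may assume $1\le1/\eta_t\le3T$. The first round alone costs $\eta_q+1/\eta_q-\lambda_q$, which is at least $1/3$.

*Segments.* Put $t_1=q$ and $M_k=1/\eta_{t_k}$. Let $t_{k+1}$ be the first $t>t_k$ at which one of the following occurs:

- a *renewal*: $\sum_{\tau=t_k+1}^t(\lambda_\tau+\mu_\tau)\ge M_k/4$;
- a *drop*: there is no renewal, and $1/\eta_t\le M_k/2$.

The intervals $S_k=[t_k,t_{k+1})$, with the last one ending at $s$, partition $I$. We claim that
$$|S_k|/M_k+M_kP(S_k)^2\lesssim\mathcal C(S_k).\tag{12}$$

On $S_k$ we have $M_k/2<1/\eta_t<5M_k/4$, which bounds the first term.

For $t\in S_k$ with $t>t_k$, we have $1/\pi_t>M_k/4$. Hence
$$\epsilon_t=\pi_t\eta_{t-1}\Big(\frac1{\eta_{t-1}}-\frac1{\pi_t}\Big)\le\frac8{M_k^2}\Big(\frac1{\eta_{t-1}}-\frac1{\eta_t}+\lambda_t+\mu_t\Big).$$
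These $\epsilon_t$ sum to at most $6/M_k$. By Cauchy–Schwarz, $M_k\big(P(S_k)-\delta_{t_k}\big)^2\le6\,\mathcal C(S_k)$.

For $t=t_k$ there are two cases. If $M_k\ge4(\lambda_t+\mu_t)$, then $1/\epsilon_t\ge1/\pi_t\ge3M_k/4$, so $M_k\delta_t^2\lesssim\delta_t^2/\epsilon_t$. Otherwise $M_k\delta_t^2\le M_k\le8+4\mu_t$, and this forces $M_k\lesssim\eta_t+\mu_t$. This proves (12).

*Runs.* A *run* is a maximal sequence of segments joined by drops. It contains at most $L$ segments, because $1\le M_k\le3T$.

At a renewal $t_{k+1}$, let $\bar\mu_k=\sum_{\tau=t_k+1}^{t_{k+1}}\mu_\tau$. Then $2|S_k|+\bar\mu_k\ge M_k/4$, so $\mathcal C(S_k\cup S_{k+1})\gtrsim1$. The number of runs is therefore $O(\mathcal C(I))$.

Set $\Theta=400HFR$. For $1\le M\le6T$, let $w(M)$ be the largest power of two not exceeding $\max(1,M/\Theta)$. Then $M/(2\Theta)\le w(M)\le M$. Let $l(M)$ be the lowest anchor with $W_l\ge12R\,w(M)$. It exists because $T\ge2^{12}$, and it satisfies $W_l\le24R\,w(M)$.

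*Induction over runs.* Consider a run $J$ that begins with $S_{k+1}$, and suppose $\mathcal R_t\le A$ for all $t\le t_{k+1}$. We show that, for every $e\in J$,
$$\mathcal R_{e+1}\le A+\mathrm{polylog}(T)\big(1+\mathcal C(S_k)+\mathcal C(J)\big),\tag{13}$$
where $S_0$ is empty.

We will use Lemma 5 with $w_t=w(M_j)$ on each segment $S_j$ of the run. By (12) and Cauchy–Schwarz over at most $L$ segments, these segments contribute at most $\mathrm{polylog}(T)\,\mathcal C(J)$ to its last two terms. It remains to choose the anchor and the starting time. For $k\ge1$, note that $M_{k+1}\le5M_k/4+2+\bar\mu_k$.

*Case 1: $k=0$, or $M_k\le\Theta$, or $\bar\mu_k\ge M_k/16$.* Then $M_{k+1}\lesssim\Theta+\mathcal C(S_k)+\mathcal C(J)$. For $k=0$ this holds because $M_1=1/\epsilon_q+\lambda_q+\mu_q$.

Take $l=l(M_{k+1})$ and $b=t_{k+1}$. Lemma 4(i) gives $V_l(b)\le A+24FRM_{k+1}$, and Lemma 5 gives (13).

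*Case 2: otherwise.* The renewal condition gives $\sum_{t\in S_k}\lambda_t\ge M_k/4-M_k/16-2\ge M_k/8$. Also $M_{k+1}\le2M_k$.

Take $l=l(2M_k)$. Then $HFW_l\le48HFRM_k/\Theta\le M_k/8$, so Lemma 6 applies to $S_k$. Together with (12), it provides a time $b\in[t_k,t_{k+1}]$ with
$$V_l(b)-a_l(b)/8\le A+\mathrm{polylog}(T)\big(1+\mathcal C(S_k)\big).$$
Apply Lemma 5 from time $b$, using $w_t=w(2M_k)$ until the run begins. The sequence $w_t$ is nonincreasing. By (12), the extra rounds add at most $\mathrm{polylog}(T)\,\mathcal C(S_k)$. This gives (13).

Finally, $\mathcal R_q=0$. Applying (13) to the runs in order charges each segment at most twice, and there are $O(\mathcal C(I))$ runs. Taking the infimum over schedules proves Theorem 1. ∎

## D Proof of Theorem 2

Relabel $I$ as $[1,n]$. We extract disjoint time windows from the optimality conditions of a schedule, and then force regret in each window.

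**An optimal schedule.** Since $\pi_t\ge\eta_t$, the benchmark $\mathcal K_I$ is at most
$$\mathcal K'=\min_{\epsilon,\mu}\sum_t\big(\pi_t+\delta_t^2/\epsilon_t+\mu_t\big).$$
The objective is lower semicontinuous and coercive, so the minimum is attained. At a minimizer, let
$$\gamma_t=\eta_t/\pi_t,\qquad \Pi_{a,b}=\prod_{t=a}^{b-1}\gamma_t,\qquad M_t=1+\gamma_t^2M_{t+1},\qquad M_{n+1}=0.$$
We have $\partial\eta_t/\partial\pi_t=\gamma_t^2$ and $\partial\eta_t/\partial\mu_t=-\eta_t^2$. So $M_t$ is the derivative of $\sum_{\tau\ge t}\pi_\tau$ with respect to $\pi_t$, and the first-order conditions are
$$\delta_t=\epsilon_t\sqrt{M_t},\qquad \eta_t^2M_{t+1}\le1\ \text{ with equality if }\mu_t>0 .\tag{14}$$
In particular, $\pi_t\le2/\sqrt{M_t}\le2$.

Sum the two identities $\pi_tM_t=\pi_t+\gamma_t\eta_tM_{t+1}$ and $\pi_tM_t=\eta_{t-1}M_t+\epsilon_tM_t$ over $t$, and compare them. This gives
$$\sum_t\pi_t=\sum_t\epsilon_tM_t+\sum_t(1-\gamma_t)\eta_tM_{t+1}\ge\sum_t\big(\delta_t^2/\epsilon_t+\mu_t\big),$$
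where we used (14) and $1-\gamma_t\ge\mu_t\eta_t$. Hence $\sum_t\pi_t\ge\mathcal K'/2$. Also $\mathcal K'\ge\epsilon_1+1/\epsilon_1\ge2$.

**Windows.** Split $[1,n]$ greedily into *epochs*, namely maximal intervals $[a',c]$ with $\Pi_{a',c}\ge1/2$. Rounds with $\pi_t<1/(2n)$ contribute at most half of $\sum_t\pi_t$. Group the other rounds into $O(\log 2n)$ dyadic classes by the value of $\pi_t$.

In each epoch that contains such rounds, choose the class with the largest sum. Let $b$ be its first round in the epoch, $c$ the last round of the epoch, and $\tau=c-b+1$. Then
$$\sum_{\text{epochs}}\tau\pi_b\gtrsim\mathcal K_I/\log(2n),\qquad M_b\ge\sum_{t=b}^c\Pi_{b,t}^2\ge\tau/4 .$$

We have $\pi_b=\sum_{t\le b}\epsilon_t\Pi_{t,b}$. Let $a$ be the largest index with $\sum_{t=a}^b\epsilon_t\Pi_{t,b}\ge\pi_b/2$. Then $\pi_t\Pi_{t,b}\ge\pi_b/2$ for all $t\in[a,b]$. The *window* $[a,c]$ has three properties.

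- *Enough drift.* By (14) and $M_t\ge\Pi_{t,b}^2M_b$, we get $\sum_{t=a}^b\delta_t\ge\pi_b\sqrt\tau/4$. Moreover $\pi_b\sqrt\tau\le4$.
- *Little curvature.* Use $\lambda_t\le(1/\gamma_t-1)/\pi_t$. For $a\le t<b$ this is at most $2(\Pi_{t+1,b}-\Pi_{t,b})/\pi_b$. For $b\le t<c$, since $\pi_t\ge\pi_b\Pi_{b,t}$, it is at most $(1/\Pi_{b,t+1}-1/\Pi_{b,t})/\pi_b$. Finally $\lambda_c\le1/2\le1/\pi_b$. Summing gives $\Lambda_{a:c}\le4/\pi_b$.
- *Bounded overlap.* We have $\Pi_{a,b}\ge\pi_b/(2\pi_a)\ge1/(8n)$. Every complete epoch inside $[a,b)$ contributes a factor below $1/2$. So the window meets only $O(\log2n)$ consecutive epochs.

Keep the best residue class of epochs modulo a suitable number of order $\log 2n$. This leaves disjoint windows with $\sum\tau\pi_b\gtrsim\mathcal K_I/\log^2(2n)$.

**The losses.** Let $p\in[0,1]$ be the current resting position of the comparator, initially $0$. Outside the windows, set $u_t=p$ and $f_t(x)=\frac{\lambda_t}2(x-p)^2$. The regret in these rounds is nonnegative.

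Inside a window, let $\zeta_t=0$ for $t<b$, and let $\zeta_b,\dots,\zeta_c$ be independent uniform signs. Set
$$f_t(x)=\tfrac{\lambda_t}2(x-p)^2+\tfrac{\zeta_t}2(x-p).$$
This function is $\lambda_t$-strongly convex and 1-Lipschitz on $[0,1]$. The learner's expected loss is nonnegative.

Let $r=\pi_b\sqrt\tau/24\le1/6$, and choose a sign $\sigma$ with $p+\sigma r\in[0,1]$. If $\sigma\sum_t\zeta_t<0$, the comparator moves monotonically to $p+\sigma r$ during $[a,b]$ and rests there. The first property allows this move. Otherwise the comparator stays at $p$. In either case $p$ is updated only after the window ends.

Khintchine's inequality gives $\mathbb E|\sum_t\zeta_t|\ge\sqrt{\tau/2}$. So the comparator's expected loss in the window is at most
$$\frac{r^2}2\Lambda_{a:c}-\frac r4\,\mathbb E\Big|\sum_t\zeta_t\Big|\le\frac{2r^2}{\pi_b}-\frac{r\sqrt\tau}6=-\frac{\tau\pi_b}{288}.$$

Summing over the windows, the expected regret is $\gtrsim\mathcal K_I/\log^2(2n)$. The losses and comparators do not depend on the learner's actions, so some fixed realization of the signs attains this bound. ∎
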